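# Least Squares Attains the Low-Degree Threshold for a Class of Semi-Supervised Generalized Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical Correlation Analysis (CCA), orthonormalized Partial Least Squares (OPLS), Linear Discriminant Analysis (LDA) and Hypergraph Spectral Learning (HSL) are generalized eigenvalue problems with a least squares formulation. We determine, including the leading constant, how many unlabeled samples these problems need when labels are scarce. Computational hardness is measured by low-degree polynomials.

We assume a bounded label vector of fixed dimension, and features that are Gaussian given the label, with a mean linear in the label and an unknown common covariance. There are $m$ labeled and $n$ unlabeled samples in dimension $d$, with $d^{1/2+\epsilon}\le m\le d^{1-\epsilon}$. Let $s\ge3$ be the order of the first nonzero higher cumulant of the label. The ratio $m^{s-2}n/d^{s-1}$ has a critical value, determined by an explicit recursion. Below it, no polynomial of degree $o(\min\{m^2/d,d/m\})$ predicts a new label with squared correlation larger than $O(m/d)$. Above it, a bounded number of least squares problems and one eigenvalue problem recover a discriminant direction to any fixed accuracy. In symmetric cases they recover the whole discriminant subspace. For two balanced classes with generalized eigenvalue $\rho$, the threshold is $9\rho^6m^2n=2d^3$.

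## 1. Introduction

Many methods of supervised dimensionality reduction solve a generalized eigenvalue problem built from the data and the labels. Sun, Ji and Ye (2009) showed that CCA, OPLS, LDA and HSL all reduce to least squares when the labeled samples are linearly independent. This is the regime with fewer labeled samples than features. They proposed, as future work, to bring unlabeled data into the least squares formulation.

The statistical question behind this proposal is how many labels unlabeled data can replace. With $m\ll d$ labeled samples, least squares reaches a squared correlation of only about $m/d$ with the label of a new point, even if the covariance of the features is given. If the within-class covariance were known, principal component analysis of $n\gg d$ unlabeled samples would find the discriminant subspace. These methods are used, however, because that covariance is unknown, and then the second moments of unlabeled data say nothing about the subspace. With no labels and two balanced classes, about $d$ samples suffice in principle, but the known efficient algorithms need about $d^2$ (Davis, Díaz & Wang, 2021). To our knowledge, even the order of the trade-off between these extremes was unknown.

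In this paper we find the trade-off and its constant in a Gaussian model, for $d^{1/2+\epsilon}\le m\le d^{1-\epsilon}$. Its exponent depends on the first nonzero cumulant of the label beyond the covariance. The critical curve is $m^2n\propto d^3$ for two balanced classes, and $mn\propto d^2$ for unbalanced classes or for three or more classes. Below the curve, unlabeled data improve the squared correlation of low-degree polynomials by at most a constant factor, which we identify. Above it, least squares with targets built from earlier fitted values, followed by one eigenvalue problem of the class above, recovers a discriminant direction. The lower bound is unconditional for polynomials of the stated degree. It is not a lower bound for all polynomial-time algorithms.

**Notations:** The label dimension is $k$, and $e$ is the all-ones vector. We put $\alpha=m/d$ and $\delta=d/n$. For a multi-index $\mathbf j$, $h_{\mathbf j}$ is the product of Hermite polynomials normalized under the standard Gaussian law. For a symmetric tensor $\mathsf K$ and vectors $\beta_1,\beta_2,\dots$, we write $\mathsf K[\beta^{\mathbf j}]$ for the contraction of $\mathsf K$ with $j_i$ copies of each $\beta_i$. Limits are taken as $d\to\infty$.

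**Organization:** Section 2 describes the model and earlier work. Section 3 states the threshold, Section 4 gives extensions, and Section 5 discusses implementation. Section 6 concludes. The two main theorems are proved in the Appendix.

## 2. Background and Related Work

### 2.1. A Class of Generalized Eigenvalue Problems

Let the columns of $X$ be centered samples. The class of Sun, Ji and Ye (2009) consists of the problems
$$XSX^Tw=\lambda XX^Tw,\qquad S\succeq0. \tag{1}$$
For CCA, OPLS, LDA and HSL one has $S=HH^T$, where the $i$th row of $H$ encodes the labels of sample $i$. We take the standardized version of this row as the label vector $y\in\mathbb R^k$.

Let $\Sigma=\operatorname{Cov}(x)$ and $M=\operatorname{Cov}(x,y)$. The population form of (1) is $M\Omega M^Tw=\lambda\Sigma w$, where $\Omega\succ0$ depends on the method. For every $\Omega$, the eigenvectors with nonzero eigenvalues span the *discriminant subspace*
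$$\mathcal W=\operatorname{range}(\Sigma^{-1}M).$$
For CCA and LDA, the nonzero eigenvalues are those of $M^T\Sigma^{-1}M$. We measure the error of a vector $w$ by
$$\operatorname{err}(w)=\min_{w'\in\mathcal W}\|\Sigma^{1/2}(w-w')\|\,/\,\|\Sigma^{1/2}w\|.$$

### 2.2. The Semi-Supervised Model

We observe $m$ labeled and $n$ unlabeled independent samples, under two assumptions.

**(A1)** The label $y\in\mathbb R^k$ has a fixed bounded law with $\mathbb Ey=0$ and $\mathbb Eyy^T=I$. Given $y$,
$$x\sim N(\mu+My,\ \Sigma-MM^T).$$
The parameters $\mu,M,\Sigma$ are unknown, and $M^T\Sigma^{-1}M\to\Lambda$ with $0\prec\Lambda\prec I$.

A bounded label is not Gaussian, so there is a smallest $s\ge3$ for which its cumulant tensor of order $s$ is nonzero. Let $\mathsf K$ be the order-$s$ cumulant tensor of $\Lambda^{1/2}y$.

**(A2)** For a fixed $\epsilon>0$,
$$d^{1/2+\epsilon}\le m\le d^{1-\epsilon},\qquad m^{s-2}n/d^{s-1}\to\theta\in(0,\infty).$$

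It follows that
$$\alpha\le d^{-\epsilon},\qquad \delta\sim\alpha^{s-2}/\theta,\qquad n^{-1/2}=o(\alpha^{s/2}). \tag{2}$$

### 2.3. Low-Degree Polynomials and Earlier Work

The unlabeled problem is an instance of non-Gaussian component analysis. Efficient algorithms and lower bounds in restricted models meet at $n\approx d^{s/2}$ (Davis et al., 2021; Dudeja & Hsu, 2024). For semi-supervised Gaussian mixtures with isotropic noise, Lelarge and Miolane (2019) computed the Bayes risk, and Azar and Nadler (2024) gave low-degree bounds for sparse means.

Schramm and Wein (2022) introduced low-degree lower bounds for estimation, with a cumulant bound for additive Gaussian noise. Even, Giraud and Verzelen (2025) evaluated that bound by conditioning on latent variables. Sohn and Wein (2025) obtained sharp thresholds at polynomially growing degree for spiked matrices and planted graphs. Montanari and Wein (2025) showed that trees dominate at constant degree in rank-one matrix estimation. Tsirkas, Wang and Zadik (2026) related low-degree bounds in additive models to the Franz–Parisi potential.

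Our hard instance does not have independent additive noise of unit variance, because its noise covariance depends on the signal. Lemma 2 extends the Schramm–Wein bound to this situation. We then sum the cumulants by a spanning-tree argument that preserves the leading constant.

The algorithm also has antecedents. Polynomial functions of current scores are the targets in FastICA (Hyvärinen, 1999), and label-weighted covariance matrices go back to Li (1992). A scalar recursion similar to (3) below appears for tensor PCA with side information (Montanari & Richard, 2014). Our analysis uses the conditioning method from approximate message passing (Bayati & Montanari, 2011; Rangan, Schniter & Fletcher, 2019), here with vanishing $d/n$ and vanishing correlations.

## 3. Low-Degree Polynomials versus Least Squares

### 3.1. The Critical Value and Two Moment Lemmas

View $\mathsf K$ as a $k\times k^{s-1}$ matrix. For $Q\succeq0$ define
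$$\mathcal C(Q)=\mathsf K\,Q^{\otimes(s-1)}\mathsf K^T,\qquad \Xi(Q)=\mathsf K\,(Q^{\otimes(s-2)}\otimes I)\,\mathsf K^T.$$
Both maps are monotone in the positive semidefinite order. Consider the recursion
$$Q_0=\Lambda,\qquad Q_{t+1}=\Lambda+\frac{\theta}{(s-1)!}\,\mathcal C(Q_t). \tag{3}$$
The matrices $Q_t$ increase with $t$ and with $\theta$. The **critical value** $\theta_c$ is the supremum of those $\theta$ for which they stay bounded. For $\theta<\theta_c$, let $Q_\infty=\lim_tQ_t$.

**Lemma 1.** *We have $0<\theta_c<\infty$. Moreover:*

*(a) If $\theta<\theta_c$, there are matrices $Q\succ0$ arbitrarily close to $Q_\infty$ with $\Lambda+\frac{\theta}{(s-1)!}\mathcal C(Q)\prec Q$.*

*(b) If $\theta>\theta_c$, then $\lambda_{\max}(\Xi(Q_t))\to\infty$. If also $\lambda_{\min}(Q_t)\to\infty$, then $\lambda_{\min}(\Xi(Q_t))\to\infty$.*

*Proof.* For small $\theta$, induction gives $Q_t\preceq2\Lambda$. A unit maximizer $a$ of $|\mathsf K[a,\dots,a]|$ satisfies $\mathsf Ka^{\otimes(s-1)}=\sigma a$ with $\sigma\ne0$. For large $\theta$, induction then gives $Q_t\succeq2^t\lambda_{\min}(\Lambda)aa^T$. Hence $0<\theta_c<\infty$.

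(a) Take $\theta<\theta'<\theta_c$ and $\nu>0$ with $\theta(1+\nu)^{s-1}\le\theta'$. The matrix $Q'=(1+\nu)Q_\infty(\theta')$ satisfies the strict inequality, and $Q'\succeq Q_\infty$. The map $u\mapsto\mathcal C(Q_\infty+u(Q'-Q_\infty))$ is a polynomial with positive semidefinite coefficients, so it is convex on $[0,1]$. Therefore $Q_\infty+u(Q'-Q_\infty)$ satisfies the strict inequality for every $u\in(0,1]$.

(b) Let $\Pi$ project onto the range of $\mathcal C(I)=\mathsf K\mathsf K^T$. By symmetry of $\mathsf K$, we have $\mathcal C(Q)=\mathcal C(\Pi Q\Pi)$. So $\Pi Q_t\Pi$ is unbounded, and
$$\operatorname{tr}\Xi(Q_t)\ge\lambda_{\min}(\Lambda)^{s-3}\operatorname{tr}\big(Q_t\,\mathcal C(I)\big)\to\infty.$$
The range of $Q_t-\Lambda$ lies in that of $\Pi$, so $\lambda_{\min}(Q_t)\to\infty$ forces $\Pi=I$. The last claim follows from $\Xi(Q_t)\succeq\lambda_{\min}(Q_t)^{s-2}\mathcal C(I)$. □

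**Lemma 2.** *Let $\tau$ be bounded with mean zero, and let $x$ be a random vector with finite exponential moments. Suppose that, given a latent variable $\ell$, the vector $x$ is Gaussian with covariance $\Psi_\ell\succ0$. Let $K_r$ be the tensor of joint cumulants of $\tau$ with $r$ coordinates of $x$. Every polynomial $F$ of degree at most $D$ satisfies*
$$(\mathbb E\,\tau F(x))^2\le\mathbb EF(x)^2\cdot\sum_{r=1}^D\frac1{r!}\big\langle K_r,\ \mathbb E[(\Psi_\ell^{-1})^{\otimes r}]\,K_r\big\rangle .$$

*Proof.* The $K_r$ are the derivatives at zero of $\Phi(\xi)=\mathbb E[\tau e^{\xi\cdot x}]/\mathbb E[e^{\xi\cdot x}]$. Comparing coefficients in $\mathbb E[\tau e^{\xi\cdot x}]=\Phi(\xi)\,\mathbb Ee^{\xi\cdot x}$ gives
$$\mathbb E\,\tau F=\sum_{r=1}^D\frac1{r!}\langle K_r,\mathbb E\nabla^rF\rangle.$$
The Hermite expansion given $\ell$ yields
$$\mathbb E[F^2\mid\ell]=\sum_{r\ge0}\frac1{r!}\big\|(\Psi_\ell^{1/2})^{\otimes r}\,\mathbb E[\nabla^rF\mid\ell]\big\|^2.$$
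Apply Cauchy–Schwarz jointly to the sum over $r$ and the expectation over $\ell$. □

**Lemma 3.** *Let $z\in\mathbb R^k$ have cumulant generating function $\frac12\|a\|^2+\phi(a)$, where $\phi(a)=\mathsf K_z[a,\dots,a]/s!+O(\|a\|^{s+1})$. Let $g\sim N(0,I_J)$ be independent of $z$, and put*
$$u=Bz+\Gamma g,\qquad BB^T+\Gamma\Gamma^T=I_J,\qquad\|B\|=O(\sqrt\alpha).$$
*Let $\beta_i^T$ be the rows of $B$, and let $z'=z-B^Tu$. Up to errors $O(\alpha^{s/2})$:*

*(a) $\mathbb Ep(u)=\mathbb Ep(g)$ for each fixed polynomial $p$;*

*(b) $\mathbb E[z\,h_{\mathbf j}(u)]=\mathsf K_z[\beta^{\mathbf j}]/\sqrt{\mathbf j!}$ if $|\mathbf j|=s-1$;*

*(c) $\mathbb E[z'z'^Th_{\mathbf j}(u)]=\mathsf K_z[\beta^{\mathbf j}]/\sqrt{\mathbf j!}$ if $|\mathbf j|=s-2$.*

*Proof.* Put $N=I-B^TB$. The vectors $z'$ and $u$ are uncorrelated, with covariances $N$ and $I$. Since $e^{b\cdot u-\|b\|^2/2}=\sum_{\mathbf j}b^{\mathbf j}h_{\mathbf j}(u)/\sqrt{\mathbf j!}$, we have
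$$\sum_{\mathbf j}\frac{b^{\mathbf j}}{\sqrt{\mathbf j!}}\,\mathbb E[e^{a\cdot z'}h_{\mathbf j}(u)]=\exp\Big(\tfrac12a^TNa+\phi(Na+B^Tb)\Big).$$
Setting $a=0$ gives $\mathbb Eh_{\mathbf j}(u)=O(\alpha^{s/2})$ for $\mathbf j\ne0$, which proves (a).

One derivative in $a$ gives $\mathbb E[z'h_{\mathbf j}(u)]=N\mathsf K_z[\beta^{\mathbf j}]/\sqrt{\mathbf j!}$ for $|\mathbf j|=s-1$. Part (b) follows because $\mathbb E[u\,h_{\mathbf j}(u)]=O(\alpha^{s/2})$ by (a).

Two derivatives give $\mathbb E[z'z'^Th_{\mathbf j}(u)]=N\mathsf K_z[\beta^{\mathbf j}]N/\sqrt{\mathbf j!}$ for $|\mathbf j|=s-2$, which proves (c). □

### 3.2. The Threshold

For the lower bound we use the parameters
$$\mu=0,\qquad\Sigma=I,\qquad M=V\Lambda^{1/2}. \tag{4}$$
Here $V\in\mathbb R^{d\times k}$ has independent $N(0,1/d)$ entries, conditioned on $\|V^TV-I\|\le d^{-1/4}$. Every such choice satisfies (A1) for large $d$.

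**Theorem 1.** *Assume (A1) and (A2) with $\theta<\theta_c$, and draw the parameters from (4). Let $(x_0,y_0)$ be a new sample, and let $D=o(\min\{m^2/d,\ d/m\})$. For every unit $c\in\mathbb R^k$,*
$$\sup_F\frac{(\mathbb E[F\,c^Ty_0])^2}{\mathbb EF^2}\le\frac md\Big(c^T\Lambda^{1/2}Q_\infty\Lambda^{1/2}c+o(1)\Big).$$
*The supremum is over polynomials of degree at most $D$ in all the feature vectors, including $x_0$. Their coefficients may be arbitrary functions of the observed labels.*

The matching method is Algorithm 1. It uses the normalized inner product $\langle a,b\rangle=a^Tb/n$ on the pool of unlabeled samples. Functions of vectors are applied entrywise.

---

**Algorithm 1** Least Squares with Polynomial Targets

**Input:** the samples, the order $s$, and a number of rounds $T$.

1. Move $m'=\lfloor m/\log d\rfloor$ labeled samples into the unlabeled pool, reserving their labels for Step 4. Keep writing $n$ for the size of the pool. Let $X$ be the centered pool and $P=X^T(XX^T)^{-1}X$.
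2. Let $X_L$ and $Y_L$ hold the other labeled samples and their centered labels. Orthonormalize the columns of $X^T(XX^T)^{-1}X_LY_L^T$ by Gram–Schmidt. These are the first $k$ *scores*. Let $\mathcal O$ be the span of $e$ and the scores.
3. In each of $T$ rounds, let $u$ list the scores available at the start of the round. For each $h_{\mathbf j}(u)$ of degree $s-1$ not used before:
   - let the *target* $f$ be the normalized component of $h_{\mathbf j}(u)$ orthogonal to $\mathcal O$;
   - compute the least squares fit $Pf$, and take its normalized component orthogonal to $f$ as a new score;
   - add $f$ and the new score to $\mathcal O$.
4. Let $u(i)\in\mathbb R^J$ list all scores of sample $i$. Let $O\in\mathbb R^{J\times k}$ be an orthonormal basis for the columns of $\sum_iu(i)y_i^T$, summed over the reserved samples. Put $\bar u(i)=O^Tu(i)$.
5. Let $P'$ project onto the vectors in the row space of $X$ that are orthogonal to $\mathcal O$. Put
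$$A_{\mathbf j}=P'\operatorname{diag}(h_{\mathbf j}(\bar u))P',\qquad S=\sum_{|\mathbf j|=s-2}A_{\mathbf j}^2.$$
Regress the top $k$ eigenvectors of $S$ on $X$, and return the weight vectors $w_1,\dots,w_k$.

---

The range of $S$ lies in the row space of $X$. Hence $w_1,\dots,w_k$ are exactly the top eigenvectors of problem (1) for this $S$.

**Theorem 2.** *Assume (A1) and (A2), with an arbitrary sequence of parameters $\mu,M,\Sigma$.*

*(a) For each fixed $T$ and unit $c$, with $y_i$ the true labels of the pool,*
$$\Big\|\frac1n\sum_i\bar u(i)\,c^Ty_i\Big\|^2=\frac md\Big(c^T\Lambda^{1/2}Q_T\Lambda^{1/2}c+o_P(1)\Big).$$

*(b) If $\theta>\theta_c$, then for every $\varepsilon>0$ there is a $T$, independent of $d$, such that $\operatorname{err}(w_1)\le\varepsilon$ with probability tending to one.*

*(c) If in addition $\lambda_{\min}(Q_t)\to\infty$, the conclusion of (b) holds simultaneously for all nonzero vectors in the $k$-dimensional span of $w_1,\dots,w_k$.*

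**Remark 1.** The left side in (a) is the variance of $c^Ty$ that the scores explain on the pool. Below the threshold, it therefore approaches the bound of Theorem 1 as $T$ grows. Above the threshold, the squared correlation of $w_1^Tx$ with the best linear combination of the labels is at least $(1-\varepsilon^2)\lambda_{\min}(\Lambda)-o(1)$. We make no claim about recovery at $\theta=\theta_c$.

**Corollary 1.** *Suppose that $\Lambda=\rho I$ and $\mathcal C(I)=\chi I$, which always holds when $k=1$. Then*
$$\theta_c=\frac{(s-1)!\,(s-2)^{s-2}}{(s-1)^{s-1}\,\chi\,\rho^{\,s-2}}.$$
*Below $\theta_c$ we have $Q_\infty\preceq\frac{s-1}{s-2}\Lambda$. Above $\theta_c$, Theorem 2(c) applies.*

*Proof.* Here $Q_t=q_tI$ with $q_{t+1}=\rho+\theta\chi q_t^{s-1}/(s-1)!$. This sequence is bounded exactly when $\theta\chi/(s-1)!\le\max_q(q-\rho)/q^{s-1}$. The maximum is attained at $q=\rho(s-1)/(s-2)$. □

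*Table 1. Thresholds when $\Lambda=\rho I$.*

| Labels | $s$ | $\chi$ | Threshold |
|---|---|---|---|
| Two balanced classes | 4 | $4\rho^4$ | $m^2n=\dfrac{2d^3}{9\rho^6}$ |
| Two classes, one of probability $p\ne\frac12$ | 3 | $\dfrac{(1-2p)^2\rho^3}{p(1-p)}$ | $mn=\dfrac{p(1-p)\,d^2}{2(1-2p)^2\rho^4}$ |
| $k+1\ge3$ equally likely classes | 3 | $(k-1)\rho^3$ | $mn=\dfrac{d^2}{2(k-1)\rho^4}$ |

The first two rows also hold for $k$ independent binary labels with the same probability. In the last row, $\mathcal C(I)$ is a multiple of $I$ by symmetry. Its trace is $\rho^3\mathbb E(y^Ty')^3=\rho^3k(k-1)$, where $y'$ is an independent copy of $y$.

## 4. Extensions

**Weight vectors.** Let the entries of $\hat w$ be polynomials of degree less than $D$ in the training features. Under the assumptions of Theorem 1, taking $F=\hat w^Tx_0$ gives
$$\|\mathbb E\,M^T\hat w\|^2=O(m/d)\;\mathbb E\|\hat w\|^2.$$

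**Fewer labels.** Suppose that $m\le\sqrt d$ and $n\le d^{s/2-\epsilon}$. Choose $0<\epsilon'<\min\{1/6,\ \epsilon/(s-2)\}$. We can add samples until $m\sim d^{1/2+\epsilon'}$ and (A2) holds with some $\theta<\theta_c$. Extra samples can only increase the supremum in Theorem 1. Hence polynomials of degree $o(d^{2\epsilon'})$ have vanishing correlation with a new label. In this sense, $\sqrt d$ labels do not lower the exponent $s/2$ of the unsupervised problem.

**Unlimited computation.** The threshold is computational, as the case $k=1$ shows. Up to sign, a standardized projection $w^Tx$ has the law of $\sqrt r\,y+\sqrt{1-r}\,g$, where $g\sim N(0,1)$ and $r$ is its squared correlation with $y$. These laws depend continuously on $r$ and determine it through the cumulant of order $s$. When $n\gg d$, the sample covariance is relatively consistent in operator norm. The empirical distribution functions of all projections are also uniformly consistent, by the Vapnik–Chervonenkis inequality. Given the law of $y$, exhaustive search therefore estimates $r$ for every $w$ and finds $\mathcal W$ without labeled samples.

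## 5. Efficient Implementation

All regressions in Algorithm 1 share the matrix $X$. One QR decomposition of $X^T$ costs $O(nd^2)$ operations, after which each target costs $O(nd)$. In the resulting orthonormal basis, $S$ is a $d\times d$ matrix that can be formed in $O(nd^2)$ operations.

The total cost is thus $O(nd^2)$ operations and one $d\times d$ symmetric eigendecomposition. The constant depends on $k$, $s$ and $T$, and the number of targets is at most doubly exponential in $T$. The algorithm needs no estimate of $\Lambda$ or of the within-class covariance. The regressions could instead be solved by LSQR (Paige & Saunders, 1982), but our analysis assumes exact solutions.

## 6. Conclusions and Future Work

In the Gaussian model (A1)–(A2), one matrix recursion describes both the limit of low-degree polynomials and the performance of iterated least squares. Unlabeled data give polynomials only a constant-factor gain until the recursion diverges. Past that point, least squares recovers a discriminant direction, and in symmetric cases the whole subspace.

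Several questions remain. When only some eigenvalues of $Q_t$ diverge, the other directions may have thresholds of their own. The regime in which $m$ and $n$ are both proportional to $d$ involves all cumulants of the label and is not covered here. It would also be interesting to know how close graph Laplacian regularization, suggested by Sun, Ji and Ye, comes to the threshold.

## Appendix

### Proof of Theorem 1

The assumption on $D$ implies
$$D\alpha\to0,\qquad D=o(d^{1/3}),\qquad \eta:=\sqrt{kD/d}=o(\alpha). \tag{5}$$
Put $\tau=c^Ty_0$ and $\tilde y=\Lambda^{1/2}y$. We condition on the observed labels until the end of Step 5. Constants $C$ depend only on the law of $y$, on $\Lambda$, and on the matrix $Q$ chosen in Step 5.

**Step 1: Reduction to cumulants.** Given $V$ and all labels, the feature vectors are independent Gaussians with covariance $\Psi=I-V\Lambda V^T$. The Woodbury formula gives $\Psi^{-1}\preceq I+CVV^T$.

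For unconditioned Gaussian $V$, Wick's formula writes $\mathbb E(VV^T)^{\otimes j}$ as a sum of at most $k^j(2j-1)!!$ terms, each of Frobenius norm $d^{-j/2}$. Conditioning increases the operator norm of this positive semidefinite expectation by at most a factor of two. Thus, for $r\le D$,
$$\|\mathbb E(\Psi^{-1})^{\otimes r}\|\le1+2\sum_{j=1}^r\binom rj(Ck)^j(2j-1)!!\,d^{-j/2}\le1+2\sum_{j\ge1}\Big(\frac{2CkD}{\sqrt d}\Big)^j=1+o(1).$$
By Lemma 2, it suffices to bound
$$\mathcal S=\sum_{r=1}^D\frac{\|K_r\|^2}{r!}.$$

**Step 2: A formula for the cumulants.** Given $V$, the cumulant generating function of $x_i$ is $\frac12\|\xi_i\|^2+\phi_i(V^T\xi_i)$, where
$$\phi_i(a)=\begin{cases}a\cdot\tilde y_i-\frac12a^T\Lambda a,&i\text{ labeled},\\ \log\mathbb Ee^{a\cdot\tilde y}-\frac12a^T\Lambda a,&i\text{ unlabeled or }i=0.\end{cases}$$
Put $\phi_*(a)=\mathbb E[c^Ty\,e^{a\cdot\tilde y}]/\mathbb Ee^{a\cdot\tilde y}=a^T\Lambda^{1/2}c+O(\|a\|^2)$. The $K_r$ are the derivatives at zero of
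$$\Phi(\xi)=\frac{\mathbb E_V\big[\phi_*(V^T\xi_0)\exp\sum_i\phi_i(V^T\xi_i)\big]}{\mathbb E_V\big[\exp\sum_i\phi_i(V^T\xi_i)\big]}. \tag{6}$$
Since $y$ is bounded, Cauchy's estimates bound the Frobenius norms of the $j$th derivatives at zero of $\phi_i$ and $\phi_*$ by $C^jj!$.

We may evaluate (6), as a formal power series, with unconditioned Gaussian $V$. Indeed, each entry of $K_r$ is a polynomial of degree at most $D$ in moments of $V$ of order at most $D$. Its coefficients have absolute sum $e^{O(D\log d)}$. These moments are at most one in absolute value, and conditioning changes them by $e^{-\Omega(\sqrt d)}$. There are $e^{O(D\log d)}$ entries. By (5), $\sqrt{\mathcal S}$ therefore changes by only $e^{-\Omega(\sqrt d)}$.

Split $K_r$ into tensors $K_\iota\in(\mathbb R^d)^{\otimes r}$, where $\iota$ assigns each of the $r$ slots to a sample. For a perfect matching $\pi$ of the slots, let $I_\pi\in(\mathbb R^d)^{\otimes r}$ and $E_\pi\in(\mathbb R^k)^{\otimes r}$ be the tensor products of identity matrices along its pairs.

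Consider partitions $\sigma$ of the slots into blocks on which $\iota$ is constant, with one marked block belonging to sample $0$. A block of size $j$ at sample $i$ carries the tensor $\nabla^j\phi_i(0)$, except that the marked block carries $\nabla^j\phi_*(0)$. Let $\mathsf T_\sigma$ be the tensor product over the blocks.

Expanding (6) in joint cumulants gives a sum, over $\sigma$, of joint cumulants of products of Gaussian variables. Such a cumulant is the sum of the Wick pairings that connect all the products (the diagram formula; Peccati & Taqqu, 2011). Hence
$$K_\iota=d^{-r/2}\sum_\pi I_\pi\sum_{\sigma:\ \pi\text{ connects the blocks of }\sigma}\langle\mathsf T_\sigma,E_\pi\rangle. \tag{7}$$

**Step 3: A sum over connected graphs.** The Gram matrix of the $I_\pi$ has nonnegative entries. Its row sums equal $\mathbb E\|g\|^r$ for $g\sim N(0,I_d)$, which is $d(d+2)\cdots(d+r-2)\le d^{r/2}e^{D^2/d}$. This also bounds its operator norm.

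For a single sample $i$ with $r$ slots, define
$$\mathsf W_{i,r}=\Big(\sum_\sigma\|\mathsf T_\sigma\|\Big)\sum_{\sigma:\ \mathsf T_\sigma\ne0}\frac{\mathsf T_\sigma\mathsf T_\sigma^T}{\|\mathsf T_\sigma\|}.$$
Here $\sigma$ runs over partitions of those $r$ slots, with a marked block if $i=0$. This positive semidefinite operator on $(\mathbb R^k)^{\otimes r}$ is invariant under permutations of the slots. There are at most $2^rr!$ partitions of $r$ objects into linearly ordered blocks, so
$$\operatorname{tr}\mathsf W_{i,r}=\Big(\sum_\sigma\|\mathsf T_\sigma\|\Big)^2\le C^r(r!)^2. \tag{8}$$
The lowest orders are explicit:

- for labeled $i$, $\mathsf W_{i,1}=\tilde y_i\tilde y_i^T$;
- for unlabeled $i$, $\mathsf W_{i,r}=0$ when $r<s$, and $\mathsf W_{i,s}$ is the outer product of $\mathsf K$ with itself;
- for the new sample, $\mathsf W_{0,1}=\Lambda^{1/2}cc^T\Lambda^{1/2}$.

Apply Cauchy–Schwarz, with weights $\|\mathsf T_\sigma\|$, to the inner sum in (7). A matching that connects the blocks also connects the samples in use. There are $r!/\prod_ir_i!$ assignments $\iota$ that give $r_i$ slots to sample $i$. Therefore
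$$\mathcal S\le(1+o(1))\sum_{(r_i)}\ \sum_{\pi\text{ connected}}\frac{d^{-r/2}}{\prod_ir_i!}\Big\langle E_\pi,\Big(\bigotimes_{i:\,r_i>0}\mathsf W_{i,r_i}\Big)E_\pi\Big\rangle, \tag{9}$$
where $r_0\ge1$ and $r=\sum_ir_i\le D$. Each term is a connected multigraph whose vertices are samples, and vertex $i$ has $r_i$ numbered half-edges.

**Step 4: From graphs to trees.** Choose a spanning tree of each graph in (9), rooted at sample $0$. Suppose that $2L$ half-edges lie outside the tree. They can be matched in at most $(2L-1)!!\le D^L$ ways. For each such matching $\pi'$, we have $E_{\pi'}E_{\pi'}^T\preceq k^LI$.

These $L$ edges also carry the factor $d^{-L}$. We therefore obtain an upper bound by leaving the $2L$ half-edges unmatched and taking the partial trace of each against $\eta I$. Each tree edge keeps its factor $1/d$.

All terms are nonnegative, so we may allow nonroot samples to repeat and keep only the restriction that each vertex has degree at most $D$. For $R\succeq0$ define
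$$\mathcal F(R)=\frac1d\sum_{i\ne0}\sum_{r=1}^D\frac1{(r-1)!}\operatorname{tr}_{2,\dots,r}\big[\mathsf W_{i,r}(I\otimes R^{\otimes(r-1)})\big],$$
where the partial trace is over all slots but the first. This map is monotone.

A nonroot vertex of degree $r$ has weight $1/r!$ and $r$ choices of the half-edge leading to its parent. Each other half-edge is either unmatched or leads to a subtree. The total weight attached to a half-edge, over subtrees of height at most $h$, is thus the matrix $R_h$ given by
$$R_0=\eta I,\qquad R_{h+1}=\eta I+\mathcal F(R_h).$$
If $R\succeq0$ satisfies $\eta I+\mathcal F(R)\preceq R$, then $R_h\preceq R$ for all $h$. Summing over the degree of the root gives
$$\mathcal S\le(1+o(1))\sum_{r=1}^D\frac1{r!}\operatorname{tr}\big[\mathsf W_{0,r}R^{\otimes r}\big]. \tag{10}$$

**Step 5: Choice of $R$.** Take $Q$ from Lemma 1(a), and let $R=\alpha Q$. By (8), the contribution of one sample with $r$ slots to $d\,\mathcal F(R)$ has norm at most $r\,r!\,C^r\alpha^{r-1}$. Since $D\alpha\to0$, these bounds decrease geometrically for $r\le D$. Using (2),
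$$\frac{\mathcal F(\alpha Q)}{\alpha}=\frac1m\sum_{i\text{ labeled}}\tilde y_i\tilde y_i^T+\frac{\theta+o(1)}{(s-1)!}\,\mathcal C(Q)+O(\alpha).$$
With probability $1-e^{-\Omega(m)}$, the first term is within any fixed distance of $\Lambda$. The inequality in Lemma 1(a) is strict and $\eta=o(\alpha)$, so on this event $\eta I+\mathcal F(R)\preceq R$. Then (8) and (10) give
$$\mathcal S\le\alpha\big(c^T\Lambda^{1/2}Q\Lambda^{1/2}c+o(1)\big).$$

Off this event, the conditional squared correlation is at most one, and the event's complement has probability $o(\alpha)$. Apply Cauchy–Schwarz over the observed labels, and let $Q\to Q_\infty$. □

### Proof of Theorem 2

The vectors in $\mathbb R^n$ computed by Algorithm 1 are unchanged by invertible affine maps of the features. We may therefore assume that $\mu=0$ and $\Sigma=I$, and that $x$ consists of a vector $z\in\mathbb R^k$ followed by $d-k$ independent standard Gaussian coordinates. Here, with $\Lambda_d=M^T\Sigma^{-1}M$,
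$$z\mid y\sim N(\Lambda_d^{1/2}y,\ I-\Lambda_d).$$
The subspace $\mathcal W$ is spanned by the first $k$ coordinates. Lemma 3 applies with $\mathsf K_z\to\mathsf K$. Since $x$ is subgaussian and $d/n\to0$, we have $\|XX^T/n-I\|=o_P(1)$ (Vershynin, 2018).

We also write $z$ for the list of its $k$ coordinate vectors over the pool. For $a\in\mathbb R^n$, write $a=O_*(\gamma)$ if $(\frac1n\sum_i|a_i|^p)^{1/p}=O_P(\gamma)$ for every fixed $p$. Let $\mathcal R$ be the row space of $X$, and let $\mathcal J=\mathcal O+\operatorname{span}(z)$. The *history* consists of all labels, all values of $z$, the labeled samples of Step 2, the targets and scores computed so far, and the auxiliary Gaussian vectors introduced below.

**Step 1: The induction hypothesis.** After each new score we claim the following.

**(I1)** The subspace $\mathcal O$ is invariant under $P$. Given the history, $\mathcal R\cap\mathcal J^\perp$ is a uniformly random subspace of $\mathcal J^\perp$ of dimension $d-O(1)$.

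**(I2)** The vector $e$, the scores and the targets are orthonormal. There is a list $g$ of independent $N(0,I_n)$ vectors, independent of the labels and of $z$, such that entrywise
$$u=Bz+\Gamma g+O_*(\alpha^{s/2}),\qquad BB^T+\Gamma\Gamma^T=I,\qquad B=\sqrt\alpha\,(B^\circ+o_P(1)).$$
The matrices $B$ and $\Gamma$ may be random, but $B^\circ$ is deterministic.

**(I3)** Each target satisfies $f=h_{\mathbf j}(u)+O_*(\alpha^{s/2})$ and $\langle z,f\rangle=O_P(\alpha^{(s-1)/2})$.

In (I2), it suffices to find such a representation with a bounded square matrix $\Gamma$. Orthonormality of the scores then gives $BB^T+\Gamma\Gamma^T=I+O_P(\alpha^{s/2})$. Replacing $\Gamma$ by $(I-BB^T)^{1/2}(\Gamma\Gamma^T)^{-1/2}\Gamma$ makes the identity exact and preserves the error bound.

The empirical mean of each fixed monomial in $(y,z,g)$ is within $O_P(n^{-1/2})$ of its expectation. By (2), (I2) and Hölder's inequality, we obtain:

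> (∗) The empirical mean of a polynomial in $(y,z,u)$ with bounded coefficients equals its expectation under $u=Bz+\Gamma g$, with $B$ and $\Gamma$ held fixed, up to $O_P(\alpha^{s/2})$.

Let $z^\perp$ list the components of $z$ orthogonal to $\mathcal O$. These vectors lie in $\mathcal R$ by (I1). By (I3) and (∗),
$$z^\perp=z-B^Tu+O_*(\alpha^{(s-1)/2}), \tag{11}$$
and their Gram matrix is $I+o_P(1)$.

**Step 2: The first scores.** Let $b=X_LY_L^T$. Its first $k$ rows form the matrix $m(\Lambda^{1/2}+o_P(1))$, and $b^Tb=dm(I+o_P(1))$. Let $U=X^T(XX^T/n)^{-1}b$. Then $U^TU/n=dm(I+o_P(1))$ and $XU/n=b$. The orthonormalized scores therefore satisfy
$$\langle z,u\rangle=\sqrt\alpha\,(\Lambda^{1/2}+o_P(1)).$$

Given the labels, $z$ and $X_L$, the law of $X$ is invariant under orthogonal maps of $\mathbb R^n$ that fix $e$ and $z$. The pair $(\mathcal R,U)$ is equivariant under these maps. This proves (I1).

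It also shows that the components of the scores orthogonal to $e$ and $z$ are bounded linear combinations of a uniformly random orthonormal $k$-frame. We can realize that frame by projecting and orthonormalizing $k$ independent Gaussian vectors, which changes them by $O_*(n^{-1/2})$. Thus (I2) holds with $B^\circ=\Lambda^{1/2}$.

**Step 3: A new score.** Let $h=h_{\mathbf j}(u)$ be a new polynomial of degree $s-1\ge2$. Under the Gaussian law, it has norm one and is orthogonal to constants, to linear functions, and to the polynomials used before. By (∗), Lemma 3(a) and (I3), the same relations hold empirically up to $O_P(\alpha^{s/2})$. Hence $f=h+O_*(\alpha^{s/2})$. Lemma 3(b) gives
$$\langle z,f\rangle=\mathsf K_z[\beta^{\mathbf j}]/\sqrt{\mathbf j!}+O_P(\alpha^{s/2}), \tag{12}$$
which proves (I3) for the new target.

Write $f=f_z+f'$, with $f_z\in\operatorname{span}(z^\perp)$ and $f'\perp\mathcal J$. Then $\|f_z\|^2=O_P(\alpha^{s-1})$. By (I1),
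$$Pf=f_z+\omega f'+\sqrt{\omega(1-\omega)}\,\|f'\|\,\hat g.$$
Here $\omega=\|Pf'\|^2/\|f'\|^2$ has a Beta law with $\omega/\delta\to1$ in probability. Independently of $\omega$, the vector $\hat g$ is uniform on the unit sphere orthogonal to $\mathcal J$ and $f'$.

Given $Pf'$, the law of $\mathcal R$ remains invariant under orthogonal maps fixing $\mathcal J$, $f'$ and $\hat g$. Moreover, $\operatorname{span}(f,Pf)$ is invariant under $P$ and orthogonal to the old $\mathcal O$. So (I1) and orthonormality are preserved.

Realize $\hat g$ as the normalized projection of a new Gaussian vector $g_+$. The space $\mathcal J+\operatorname{span}(f')$ has bounded dimension and an orthonormal basis of $O_*(1)$ vectors. Hence $\hat g=g_++O_*(n^{-1/2})$.

Since $\|f_z\|^2+\|f'\|^2=1$,
$$Pf-\langle f,Pf\rangle f=(1-\omega)\|f'\|^2f_z-(1-\omega)\|f_z\|^2f'+\sqrt{\omega(1-\omega)}\,\|f'\|\,\hat g.$$
This vector has norm $\sqrt\delta\,(1+o_P(1))$. After normalization, its middle term is $O_*(\alpha^{s-1}/\sqrt\delta)=O_*(\alpha^{s/2})$. By (11) and (12), the new score is
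$$u_+=\beta_+^T(z-B^Tu)+(1+o_P(1))\,g_++O_*(\alpha^{s/2}),$$
where $\beta_+=\sqrt\alpha\,(\beta_+^\circ+o_P(1))$ and
$$\beta_+^\circ=\sqrt{\theta/\mathbf j!}\ \,\mathsf K[(\beta^\circ)^{\mathbf j}].$$
The term $\beta_+^TB^Tu$ has coefficients $O_P(\alpha)$. Substituting the representation of $u$ proves (I2), with the new row $\beta_+^{\circ T}$ in $B^\circ$.

For any list of vectors with $\sum_i\beta_i^\circ\beta_i^{\circ T}=Q$, the multinomial formula gives
$$\sum_{|\mathbf j|=s-1}\frac{\mathsf K[(\beta^\circ)^{\mathbf j}]\,\mathsf K[(\beta^\circ)^{\mathbf j}]^T}{\mathbf j!}=\frac{\mathcal C(Q)}{(s-1)!}.$$
Consequently, $B^{\circ T}B^\circ=Q_t$ after round $t$.

**Step 4: Compression to $k$ scores.** Consider the remainder in (I2). By Hölder's inequality, its mean absolute value over the reserved samples is $O_P((n/m')^{1/p}\alpha^{s/2})$. This is $o_P(\sqrt\alpha)$ for large $p$. Also $m'^{-1/2}=o(\sqrt\alpha)$ by (A2). Hence
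$$\frac1{m'}\sum_{i\text{ reserved}}u(i)y_i^T=\sqrt\alpha\,\big(B^\circ\Lambda^{1/2}+o_P(1)\big).$$
The matrix $B^\circ$ has full column rank. So $\bar B=O^TB$ satisfies
$$\bar B^T\bar B=\alpha\,(Q_T+o_P(1)). \tag{13}$$
By (∗), $\frac1n\sum_i\bar u(i)y_i^T=\bar B\Lambda_d^{1/2}+O_P(\alpha^{s/2})$. This proves part (a).

**Step 5: The eigenvalue problem.** The range of $P'$ is the orthogonal sum of $\operatorname{span}(z^\perp)$ and $\mathcal R''=\mathcal R\cap\mathcal J^\perp$. Fix $\mathbf j$ with $|\mathbf j|=s-2$. Put $h=h_{\mathbf j}(\bar u)$ and $\Delta=\operatorname{diag}(h)$, both of which are determined by the history. We bound the three blocks of $A_{\mathbf j}$.

*The block on $\operatorname{span}(z^\perp)$.* Use the symmetric orthonormalization of $z^\perp$ as a basis, and rotate the scores so that the first $k$ are $\bar u$. By (11), (∗) and Lemma 3(c), this block equals
$$\mathsf K[\bar\beta^{\mathbf j}]/\sqrt{\mathbf j!}+o_P(\sqrt\delta), \tag{14}$$
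where $\bar\beta_i^T$ are the rows of $\bar B$.

*The off-diagonal block.* For each of these basis vectors $a$, (∗) gives $\|\Delta a\|=1+o_P(1)$, because $z$ and $\bar u$ are asymptotically independent. By (I1), the projection of $\Delta a$ on $\mathcal R''$ has norm at most $(1+o_P(1))\sqrt\delta$. So this block has norm at most $\sqrt{2k\delta}$ with probability tending to one.

*The block on $\mathcal R''$.* Let $\Pi$ project onto $\mathcal J^\perp$. Realize $\mathcal R''$ as the range of $\Pi G$, where $G$ is a standard Gaussian matrix with $d-O(1)$ columns. Then $G^T\Pi G/n=I+o_P(1)$.

For a fixed symmetric matrix $E$, the Hanson–Wright inequality and a net of size at most $9^d$ give
$$\|G^TEG-(\operatorname{tr}E)I\|\le C\big(\sqrt d\,\|E\|_F+d\,\|E\|\big)$$
with probability tending to one, for an absolute constant $C$ (Vershynin, 2018). For $E=\Pi\Delta\Pi$ and every fixed $p$, we have
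$$\|E\|_F^2\le n(1+o_P(1)),\qquad\|E\|=O_P(n^{1/p}),\qquad \tfrac1n\operatorname{tr}E=O_P(\alpha^{s/2}+n^{1/p-1}).$$
Taking $p$ large and using (2), this block has norm at most $3C\sqrt\delta$ with probability tending to one.

Now place the matrices $A_{\mathbf j}$ side by side to form $\mathbf A$, so that $S=\mathbf A\mathbf A^T$. We have shown that $\mathbf A=\mathbf A_0+\mathbf E$, where $\mathbf A_0$ consists of the leading terms in (14) and has range inside $\operatorname{span}(z^\perp)$. With probability tending to one, $\|\mathbf E\|\le C_0\sqrt\delta$, where $C_0$ depends on $k$ and $s$ but **not on $T$**.

By (2), (13) and the multinomial formula, the top $k$ singular values of $\mathbf A_0$ are $\sqrt\delta\,(\sigma_i+o_P(1))$, where
$$\sigma_i^2=\frac{\theta}{(s-2)!}\,\lambda_i(\Xi(Q_T)).$$
Let $a$ be a unit vector in the span of the top $i$ eigenvectors of $S$. Then $a=\mathbf Av$ for some $v$ whose norm is at most the reciprocal of the $i$th singular value of $\mathbf A$. If $\sigma_i>C_0$, it follows that
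$$\operatorname{dist}\big(a,\operatorname{span}(z^\perp)\big)\le\|\mathbf Ev\|\le\frac{C_0}{\sigma_i-C_0}+o_P(1).$$

By (11), $\operatorname{span}(z^\perp)$ makes a vanishing angle with $X^T\mathcal W$. Since $a\in\mathcal R$, its regression weights $w$ satisfy $X^Tw=a$. Together with $XX^T/n=I+o_P(1)$, this gives
$$\operatorname{err}(w)\le\frac{C_0}{\sigma_i-C_0}+o_P(1),$$
uniformly over such $a$.

By Lemma 1(b), $\sigma_1\to\infty$ as $T\to\infty$ when $\theta>\theta_c$. Under the additional assumption of part (c), also $\sigma_k\to\infty$. Choosing $T$ large enough proves (b) and (c). □
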